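# Cube-Root Bandit Regret against Adversarial Followers in Stackelberg Games with Smoothed I.I.D. Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a leader who repeatedly sees a context, commits to a mixed strategy, and observes only the follower's best response. Contexts are i.i.d. from an unknown distribution. Each follower is one of $K$ known types, chosen by an adaptive adversary who does not see the current context. The best known regret in such games is $\tilde O(\sqrt T)$, which is optimal in the worst case. We show that side information can make the problem polynomially easier. If the payoffs induced by the context have a bounded joint density, then regret $\tilde O(T^{1/3})$ is achievable for games of any fixed size, and the exponent $1/3$ is optimal for this class. More generally, one algorithm guarantees regret $\mathrm{poly}(K,\log T)\cdot\inf_\epsilon\{1/\epsilon+T\psi(\epsilon)\}$ in every game. Here $\psi(\epsilon)$ is the largest loss from optimizing against a type distribution that is wrong by $\epsilon$. The algorithm does not need to know $\psi$, but it enumerates $T^{O(K)}$ policies. This general bound relies on seeing the follower's action: it fails if the leader sees only a noisy payoff.

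## 1 Introduction

In a *Stackelberg game*, a leader commits to a mixed strategy and a follower best-responds. The model underlies deployed systems for scheduling patrols and inspections [22]. When the leader does not know which kind of follower will arrive, she must learn what to commit to from repeated play [3].

Harris, Wu and Balcan [14] added *side information*: a context, such as weather or traffic, that changes both players' payoffs in each round. They showed that learning is impossible when contexts and followers are both adversarial. For i.i.d. contexts and adversarial followers they obtained $\tilde O(\sqrt T)$ regret when the follower's type is revealed. Under *bandit feedback*, where only his action is revealed, they obtained $\tilde O(T^{2/3})$ in a restricted setting. Balcan et al. [4] later reached $\tilde O(\sqrt T)$, the optimal rate without side information.

These results treat the context as a complication, but it can also help. The usual $\sqrt T$ lower bound keeps the type frequencies near a point where two commitments tie. If that point moves with the context, an adversary who has not seen the context can produce a near-tie only rarely. With full feedback this is easy to exploit. With bandit feedback it is not, because the leader must keep exploring in case the followers change.

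**Overview of our results.** Let $\psi(\epsilon)$ be the most the leader can lose per round, on average over contexts, by optimizing against a type distribution that is wrong by $\epsilon$. Our main result (Theorem 4.1) is a bandit algorithm with regret
$$\mathrm{poly}(K,\log T)\cdot\inf_{0<\epsilon\le1}\{1/\epsilon+T\psi(\epsilon)\}$$
for every game, every unknown i.i.d. context distribution and every adaptive adversary. Since $\psi(\epsilon)\le\epsilon$, this is always $\tilde O(\sqrt T)$, though with a worse dependence on $K$ than in [4].

We then show that $\psi(\epsilon)=\tilde O(\epsilon^2)$ whenever the payoffs have a bounded joint density (Theorem 5.1). This covers any game whose payoffs receive small independent uniform perturbations, observed by both players, in each round. The regret there is $\tilde O(T^{1/3})$. Section 3 gives matching lower bounds.

| Class of games | Previous bound [4] | Our upper bound | Our lower bound for the class |
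|---|---|---|---|
| $\psi(\epsilon)=O(\epsilon^{1+\alpha})$, $0<\alpha\le1$ | $\tilde O(\sqrt T)$ | $\tilde O(T^{1/(2+\alpha)})$ | $\Omega(T^{1/(2+\alpha)})$ |
| Payoffs with bounded density | $\tilde O(\sqrt T)$ | $\tilde O(T^{1/3})$ | $\Omega(T^{1/3})$ |

*Table 1: Bandit regret with i.i.d. contexts and adversarial followers, for games of fixed size. In the last row, the power of $\log T$ depends on the size of the game.*

Finally, we bound the price of bandit feedback game by game (Theorem 5.2). Suppose a game admits pseudo-regret $O(T^\gamma)$ with full feedback and i.i.d. followers. Then our algorithm has bandit regret $\tilde O(T^{1/(3-2\gamma)})$ against any adversary who keeps each type's probability bounded away from zero. This exponent is tight for $0<\gamma<1/2$.

**Related work.** The $\sqrt T$ bandit rates of [4, 6] come from reductions to linear bandits. For adversarial linear contextual bandits with an unknown context distribution, see [10, 19]. Other work lets contexts predict types [5] or makes the followers' payoffs unknown [7].

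Under full information, Huang et al. [16] showed that curvature gives logarithmic regret against an adversary. Linear bandits on a ball still have regret $\Omega(\sqrt T)$ [21]. Margin conditions give fast rates in classification [20] and in *stochastic* contextual bandits [12]. Finite partial monitoring games have no minimax rate strictly between zero and $\sqrt T$ [17]. We are not aware of an earlier bound below $\sqrt T$ for adversarial followers under bandit feedback.

We borrow several ideas. Barycentric spanners are from [2] and were used for Stackelberg games in [3, 14]. Representing policies by empirical mean utility vectors follows [10, 13]. Lemma 4.2 adapts a graph argument from [17] to get a benefit like that of two-point feedback [1]. Our phases draw on the focus regions and volume arguments of [9, 15], the use of negative regret in [18], and multi-scale experts [8].

## 2 Setting and background

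**Notation.** $\Delta$ is the probability simplex on $[K]$, with vertices $e_i$, and $w[i]$ is the $i$-th coordinate of $w$. We assume $K\ge2$ and $T\ge3$. Proofs are in the appendices.

**Our setting.** We use the model of [14]. The leader has $A$ actions and the follower has $A_f$. A context $z$ determines payoffs $u(z,a,b)\in[0,1]$ for the leader and $u_i(z,a,b)\in[0,1]$ for each type $i\in[K]$. The leader knows these functions and the horizon $T$. Type $i$ answers a mixed strategy $x$ with a best response $b_i(z,x)$, breaking ties in a fixed known order. Write $\mathbf u(z,x)\in[0,1]^K$ for the vector with coordinates $u(z,x,b_i(z,x))$.

Round $t$ proceeds as follows.

1. The adversary picks a type $f_t$, knowing the game, the context distribution $\mathcal P$ and all earlier rounds.
2. A fresh context $z_t\sim\mathcal P$ is revealed. The leader does not know $\mathcal P$.
3. The leader commits to $x_t$, earns $\mathbf u(z_t,x_t)[f_t]$, and observes $b_{f_t}(z_t,x_t)$.

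Under *full feedback* she also observes $f_t$.

A *best-response region* consists of the strategies that induce one given response from each type. These regions need not be closed. We let the leader choose a point in the closure of a region together with that region's responses. A nearby point inside the region gives the same feedback and loses at most $1/T$, so this convention changes regret by at most one.

A *policy* $\pi$ maps contexts to strategies, possibly at random. Its utility vector is $v(\pi)=\mathbb E\,\mathbf u(z,\pi(z))$. For $p\in\Delta$, the *greedy policy* $\pi^p$ maximizes $\langle\mathbf u(z,x),p\rangle$ in every context, breaking ties toward the lexicographically largest $\mathbf u$. It does not depend on $\mathcal P$. Define
$$\phi(p)=\langle v(\pi^p),p\rangle,\qquad g(\pi,p)=\phi(p)-\langle v(\pi),p\rangle\ge0 .$$

**Definition 2.1 (Regret).**
$$R(T)=\mathbb E\Big[\max_\pi\sum_{t=1}^T v(\pi)[f_t]-\sum_{t=1}^T\mathbf u(z_t,x_t)[f_t]\Big].$$

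For a non-adaptive adversary, this is the expected contextual Stackelberg regret of [14]. When types are i.i.d. from $p$, the *pseudo-regret* is $\sum_t\mathbb E\,g(\pi_t,p)$, where $\pi_t$ is the leader's policy given the past. By Jensen's inequality it is at most $R(T)$.

**Definition 2.2 (Sensitivity).** $\psi(\epsilon)=\sup\{g(\pi^p,q):p,q\in\Delta,\ \|p-q\|_1\le\epsilon\}$.

We will use the identity
$$g(\pi^p,q)+g(\pi^q,p)=\langle v(\pi^p)-v(\pi^q),\,p-q\rangle\le\|p-q\|_1. \tag{1}$$
In particular, $\psi(\epsilon)\le\epsilon$.

## 3 On the limits of fast rates under bandit feedback

With full feedback, small sensitivity helps at once. Let $p_t$ be the type frequencies after $t$ rounds, and play $\pi^{p_{t-1}}$ in round $t$. The regret telescopes and is at most
$$1+\sum_{t\ge2}t\,\mathbb E\,g(\pi^{p_{t-1}},p_t)\le1+\sum_{t\ge2}t\,\psi(2/t). \tag{2}$$
This is $O(\log T)$ when $\psi(\epsilon)=O(\epsilon^2)$, as in [16]. Bandit feedback does not allow such a rate.

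**Theorem 3.1.** For each $\alpha\in(0,1]$ there is a game with $K=A=A_f=2$, and a context distribution with $\psi(\epsilon)=O(\epsilon^{1+\alpha})$, on which every bandit algorithm has $R(T)=\Omega(T^{1/(2+\alpha)})$. This holds even if $\mathcal P$ is known and the types are i.i.d., each with probability at least $1/4$. For $\alpha=1$ the payoffs have a bounded joint density.

In the construction, the strategies that reveal the type are slightly suboptimal, so every observation has a cost.

The reductions in [4, 6] pass the learner a bounded payoff with the correct mean. That property alone cannot give a rate matching Theorem 3.1.

**Proposition 3.2.** Suppose the leader observes only a Bernoulli variable with mean $\mathbf u(z_t,x_t)[f_t]$. For every $T$ there is a game with $K=A=A_f=2$, and a context distribution with $\psi(\epsilon)\le\epsilon^2$, on which every algorithm has $R(T)=\Omega(\sqrt T)$.

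## 4 Learning faster than $\sqrt T$

**Theorem 4.1.** There is an absolute constant $c$ such that, for every game, context distribution and adaptive adversary, Algorithm 1 satisfies
$$R(T)\le(K\log T)^c\inf_{0<\epsilon\le1}\Big\{\frac1\epsilon+T\psi(\epsilon)\Big\}.$$
The algorithm uses bandit feedback and knows neither $\mathcal P$ nor $\psi$.

### 4.1 Comparing nearly optimal policies

Our first lemma says that one observed action is enough to compare two strategies, with noise proportional to their difference.

**Lemma 4.2.** Fix a context $z$ and strategies $x,x'$, and let $d=\mathbf u(z,x)-\mathbf u(z,x')$. By playing each with probability $1/2$, the leader can compute a number $D$ with $\mathbb E[D\mid f_t=i]=d[i]$ for every $i$ and $|D|\le2K\|d\|_\infty$.

We call this *comparing $x$ with $x'$*. The variance of a comparison between two deterministic policies is thus controlled by the pseudometric
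$$s(\pi,\pi')=\mathbb E\,\|\mathbf u(z,\pi(z))-\mathbf u(z,\pi'(z))\|_\infty .$$
Our second lemma says that nearly optimal greedy policies are close in this pseudometric.

**Lemma 4.3.** For all $p,q\in\Delta$ and $\epsilon\in(0,1]$,
$$s(\pi^q,\pi^p)=O(K/\epsilon)\cdot\big(g(\pi^q,p)+\psi(\epsilon)\log T+1/T\big).$$

Let $\Pi$ contain $\pi^p$ for every frequency vector $p$ of a sequence of at most $T$ types. Then $|\Pi|\le(T+1)^K$.

**Definition 4.4 (Stable interval).** An interval of $t$ rounds with type frequencies $p$ is *$V$-stable* if
$$t\,s(\pi,\pi^p)\le V\big(V+t\,g(\pi,p)\big)\quad\text{for all }\pi\in\Pi .$$

### 4.2 The algorithm

These lemmas make nearly optimal policies cheap to compare. But the adversary can change which policies are nearly optimal, so none can be discarded.

The algorithm therefore keeps a *slack* $Y(\pi)$ for each $\pi\in\Pi$. This is an allowance for regret plus a conservative estimate of the leader's lead over $\pi$. Policy $\pi$ is tracked only to accuracy proportional to $Y(\pi)$, and is explored at a rate inversely proportional to $Y(\pi)$.

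Time is split into phases. Within a phase no slack falls by more than a small fraction, and the phase ends if some slack grows by a large factor. The slack functions lie in a space of dimension at most $K+1$, so this happens only $O(K\log T)$ times per epoch. The small losses therefore never compound.

Let $c_0$ be a large absolute constant, and set
$$L=K\lceil\log_2 2T\rceil,\quad \eta=\frac1{200L},\quad \kappa=4K+4,\quad C=\frac{\kappa+1}{\eta},\quad \tau=\frac{\eta}{3LC},\quad Q=\frac{c_0CK^2L}{\tau}.$$

---

**Algorithm 1: Learning with slack under bandit feedback**

Play round 1 arbitrarily. For $m=1,2,4,\dots$, the rounds $m+1,\dots,\min(2m,T)$ form an *epoch*. Define $\hat v$ and $\hat s$ like $v$ and $s$, using the empirical distribution of $z_1,\dots,z_m$. Set $Y\equiv0$, and repeat the following *phase* until the epoch ends.

1. **Raise the allowance.** Let $n$ be the number of rounds played so far in the epoch, or $1$ if there are none. Let $\sigma_0$ minimize $Y$. Add to $Y$ the least constant $\iota\ge0$ for which
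$$Y(\pi)Y(\sigma_0)\ge Q^2\big(n\,\hat s(\pi,\sigma_0)+1\big)\quad\text{for all }\pi\in\Pi. \tag{3}$$
Set $y=Y(\sigma_0)$, $\theta_\pi=\min\{1,Cy/Y(\pi)\}$ and $S\equiv0$.

2. **Choose a spanner.** Let $\hat d_\pi=\hat v(\pi)-\hat v(\sigma_0)$. Choose $\sigma_1,\dots,\sigma_r\in\Pi$, with $r\le K$ and the $\hat d_{\sigma_k}$ linearly independent, such that for all $\pi\in\Pi$,
$$\frac{\hat d_\pi}{Y(\pi)}=\sum_{k=1}^r c_k(\pi)\frac{\hat d_{\sigma_k}}{Y(\sigma_k)},\qquad |c_k(\pi)|\le1 .$$
A basis of maximum volume has this property [2].

3. **Play.** In each round do exactly one of the following.
   - For each $k\in[r]$, with probability $\lambda_k=y/(CK\,Y(\sigma_k))$, compare $\sigma_k(z_t)$ with $\sigma_0(z_t)$ to get $D$. Add $c_k(\pi)Y(\pi)\,CKD/y$ to each $S(\pi)$.
   - Otherwise draw $\pi$ with probability $w_t(\pi)\propto\exp\big(\theta_\pi S(\pi)/(\tau Cy)\big)$. Play $\pi(z_t)$ with probability $\theta_\pi$, and $\sigma_0(z_t)$ otherwise.

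4. **End the phase.** Let $G=\max_\pi\theta_\pi S(\pi)$. Stop after $n$ rounds, at the end of the epoch, or as soon as $G-S(\pi)\ge\kappa Y(\pi)$ for some $\pi$. Replace $Y$ by $Y^+=Y+G-S$.

---

Let $\bar v_t$ be the utility vector of the leader's randomized policy in round $t$, given the past.

**Proposition 4.5.** With probability at least $1-2/T$, the following holds. For every $V\ge1$ such that all intervals of rounds are $V$-stable,
$$\max_\pi\sum_{t=1}^T\big(v(\pi)-\bar v_t\big)[f_t]=O(L^2Q^2V\log T).$$

Theorem 4.1 follows from this proposition and Lemma 4.3.

## 5 Smoothed games and the price of bandit feedback

Small sensitivity does not require a specially designed game. Enough randomness in the payoffs implies it.

**Theorem 5.1.** Fix $K$, $A$ and $A_f$.

(a) Suppose that under $\mathcal P$ the $(K+1)AA_f$ payoffs have a joint density bounded by $M$. Then $\psi(\epsilon)\le c'M\epsilon^2\log^{c'}(e/\epsilon)$ for $\epsilon\le1$, where $c'$ depends only on $K,A,A_f$.

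(b) Suppose the followers' payoffs do not depend on the context and lie outside a fixed set of Lebesgue measure zero. If the leader's payoffs have a bounded joint density, then $\psi(\epsilon)=O(\epsilon^2)$, with a constant depending on the instance.

In both cases Algorithm 1 has regret $\tilde O(T^{1/3})$ against every adaptive adversary.

In case (b) only the leader's payoffs depend on the context, as in the bandit setting of [14]. In both cases, (2) gives polylogarithmic regret with full feedback. By Theorem 3.1, hiding the type can therefore cost a factor polynomial in $T$, although the two feedback models have the same worst-case exponent.

The next result bounds this cost without any density assumption.

**Theorem 5.2.** Fix a game, a context distribution, $\gamma\in[0,1/2]$ and $\mu>0$. Suppose that for each horizon $n$, some full-feedback algorithm that knows $\mathcal P$ has pseudo-regret at most $Mn^\gamma$ against all i.i.d. followers. Then Algorithm 1 has regret $\tilde O(T^{1/(3-2\gamma)})$ against every adaptive adversary who gives each type conditional probability at least $\mu$ in every round. The hidden constant depends on $K,M,\mu$. For $0<\gamma<1/2$ the exponent cannot be improved in general.

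## 6 Conclusion

With i.i.d. side information that smooths the payoffs, the optimal bandit regret against adversarial followers is $T^{1/3}$ up to logarithmic factors, for games of fixed size. Two questions remain open.

1. **Efficiency.** Algorithm 1 enumerates $T^{O(K)}$ policies, and its powers of $K\log T$ are large. Can the rate be reached with polynomially many calls to an offline solver? Can the factor in Theorem 5.1 be made polynomial in the size of the game for independent perturbations?
2. **Optimality for each game.** Our exponents are tight for the classes we consider, but individual games can be easier. For example, some contexts may reveal the type at no cost. We do not show that Algorithm 1 benefits from this.

## A Appendix for Section 3: On the limits of fast rates

We use Le Cam's two-point method.

**Lemma A.1.** Suppose $g(\pi,p)+g(\pi,q)\ge\Gamma$ for every policy $\pi$. Suppose also that the laws of the leader's $n$-round history under i.i.d. types from $p$ and from $q$ have KL divergence at most $1/2$. Then the two pseudo-regrets sum to at least $n\Gamma/2$.

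*Proof.* By Pinsker's inequality, the minimum of the two laws has mass at least $1/2$. Integrate $g(\pi_t,p)+g(\pi_t,q)$ against this minimum and sum over $t$. ∎

In the next two proofs, we identify a type distribution with its probability of type 2.

**Proof of Theorem 3.1.** Let $\zeta\in[0,1/4]$ have distribution function $(4x)^\alpha$. Type 1 earns $\mathbf 1\{b=1\}$ and type 2 earns $\mathbf 1\{a=b\}$. The leader's matrix has $U_{12}=U_{21}=0$ and $U_{22}=1$. Move each of these eleven entries into $(0,1)$ by an independent uniform amount in $[0,10^{-3}]$. Then set
$$\beta=U_{22}-U_{21},\qquad U_{11}=U_{21}+\beta(1/2+\zeta).$$
The context lists all payoffs. For $\alpha=1$ they have a bounded joint density.

Call a strategy *revealing* if type 2 answers it with action 2. Any other strategy gives no information and earns at most $U_{11}$, the payoff of pure row 1. Under type distribution $q$, pure row 2 earns $U_{11}+\beta(q-1/2-\zeta)$.

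Before the perturbation, a revealing strategy with weight $x\ge1/2$ on row 2 earns $(1-x)(1-q)U_{11}+xq$. Since $U_{11}\in[1/2,3/4]$, this has slope at least $1/8$ in $x$ when $q\ge1/2$. At $x=1/2$ it is at most $\max(U_{11},q)-1/8$ for every $q$. Both margins remain positive after the perturbation. So row 2 is the best revealing strategy for $q\ge1/2$, and the greedy strategy is always pure.

It follows that $\pi^p$ errs at $q$ only if $1/2+\zeta$ lies between $p$ and $q$. This has probability $O(|p-q|^\alpha)$ and costs at most $|p-q|$. Hence $\psi(\epsilon)=O(\epsilon^{1+\alpha})$.

Now take $p=1/2$ and $q=1/2+3\delta$, where $\delta=c_1T^{-1/(2+\alpha)}$ for a small constant $c_1$. Let $F=(8\delta)^\alpha=\Pr(\zeta\le2\delta)$. Let $N$ be the expected number of revealing rounds under $p$.

- Suppose $N>2FT$. In expectation, at least $FT$ revealing rounds have $\zeta>2\delta$, and each loses at least $2\beta\delta$ under $p$.
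- Suppose $N\le2FT$. By the chain rule, the KL divergence from the history under $p$ to the history under $q$ is $O(N\delta^2)\le1/2$. When $\zeta\in[\delta,2\delta]$, revealing strategies lose at least $\beta\delta$ under $p$, and all others lose at least $\beta\delta$ under $q$. So Lemma A.1 applies with $\Gamma=\Omega(\delta^{1+\alpha})$.

In either case the regret under $p$ or $q$ is $\Omega(T\delta^{1+\alpha})=\Omega(T^{1/(2+\alpha)})$. ∎

**Proof of Proposition 3.2.** Let $\delta=c_1T^{-1/4}$ and let $\zeta$ be uniform on $[-\delta,\delta]$. Type $i$ has dominant action $i$. Row 1 pays the leader $1/2+\delta(1/2+\zeta)$, and row 2 pays $1/2+\delta\mathbf 1\{b=2\}$. Under $q$ the rows differ by $\delta(q-1/2-\zeta)$, so $\psi(\epsilon)\le\delta\epsilon\cdot\epsilon/(2\delta)\le\epsilon^2$.

Under $q=1/2\pm\delta$, the Bernoulli means lie in $[1/2,3/4]$ and differ by at most $2\delta^2$. The total divergence is $O(T\delta^4)\le1/2$ for small $c_1$. Lemma A.1 applies with $\Gamma=\mathbb E\,\delta(\delta-|\zeta|)=\delta^2/2$, giving regret $\Omega(\sqrt T)$. ∎

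## B Appendix for Section 4: Learning faster than $\sqrt T$

All $O(\cdot)$ constants in this appendix are absolute.

### B.1 Comparing nearly optimal policies

**Proof of Lemma 4.2.** Form a bipartite graph on two copies of the follower's action set. For each type $i$, join the left vertex $b_i(z,x)$ to the right vertex $b_i(z,x')$. Label each left vertex $b$ by $u(z,x,b)$ and each right vertex $b$ by $u(z,x',b)$. Along edge $i$, the left label minus the right label is $d[i]$.

In each connected component, subtract one vertex's label from all labels of that component. This preserves differences along edges. The graph has $K$ edges, so all new labels are at most $K\|d\|_\infty$ in absolute value.

If the leader plays $x$, let $D$ be twice the new left label of the observed action. If she plays $x'$, let $D$ be minus twice its new right label. Then $\mathbb E[D\mid f_t=i]=d[i]$. ∎

**Proof of Lemma 4.3.** Fix a deterministic policy $\pi$ and a type $i$, and let
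$$h_i(z)=\big(\mathbf u(z,\pi(z))-\mathbf u(z,\pi^p(z))\big)[i].$$
Let $\pi'$ follow $\pi$ where $h_i>0$ and $\pi^p$ elsewhere. Since $\pi^p$ is optimal in each context, $g(\pi',p)\le g(\pi,p)$. With $p'=(1-\epsilon/2)p+(\epsilon/2)e_i$,
$$\psi(\epsilon)\ge g(\pi^p,p')\ge\langle v(\pi')-v(\pi^p),p'\rangle\ge-g(\pi,p)+\tfrac\epsilon2\,\mathbb E(h_i)_+ . \tag{4}$$
Apply (4) with $\pi=\pi^q$, and again with $p$ and $q$ exchanged. Summing over $i$ and using (1) gives, for all $p,q\in\Delta$,
$$s(\pi^p,\pi^q)\le\frac{2K}\epsilon\Big(2\psi(\epsilon)+\langle v(\pi^p)-v(\pi^q),p-q\rangle\Big). \tag{5}$$

To replace the last term by $g(\pi^q,p)$, we chain from $q$ to $p$. Let $\ell=\lceil\log_2T\rceil$, $p_j=p+2^{-j}(q-p)$ and $v_j=v(\pi^{p_j})$. Since $p_j-p_{j+1}=p_{j+1}-p$ and $v_{j+1}$ is optimal at $p_{j+1}$,
$$\langle v_j-v_{j+1},p_j-p_{j+1}\rangle\le\langle v_{j+1}-v_j,p\rangle .$$
Over $0\le j<\ell$, the right sides sum to at most $g(\pi^q,p)$. For the last link, from $p_\ell$ to $p$, the inner product in (5) is at most $2/T$. Summing (5) over all $\ell+1$ links proves the lemma. ∎

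### B.2 One phase

We use two standard facts.

- *Freedman's inequality* [11]. A martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $W$, stays within $O(\sqrt{Wx}+bx)$ of zero with probability at least $1-2e^{-x}$.
- *Exponential weights.* Suppose $|\gamma_t(\pi)|\le|\xi_t|\le\tau$ and $w_t(\pi)\propto\exp(\sum_{t'<t}\gamma_{t'}(\pi)/\tau)$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\max_\pi\sum_t\gamma_t(\pi)-\sum_t\langle w_t,\gamma_t\rangle\le\tau\ln|\Pi|+\frac1\tau\sum_t\xi_t^2 .$$

Fix an epoch. By Bernstein's inequality and a union bound, with probability at least $1-T^{-2}$ all pairs $\pi,\pi'\in\Pi$ satisfy
$$s\le2\hat s+O(L/m),\qquad \hat s\le2s+O(L/m),$$
$$\|(v-\hat v)(\pi)-(v-\hat v)(\pi')\|_\infty=O\big(\sqrt{sL/m}+L/m\big), \tag{6}$$
where $s$ and $\hat s$ are evaluated at $(\pi,\pi')$. This event is determined before the epoch starts. We assume that it holds.

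Fix a phase, and let $d_\pi=v(\pi)-v(\sigma_0)$. In this subsection, sums over $t$ range over the phase.

**Lemma B.1.** We always have $Y^+\ge(1-\eta)Y$. With conditional probability at least $1-T^{-2}$, at the end of the phase,
$$\Big|S(\pi)-\sum_t d_\pi[f_t]\Big|\le\tau Y(\pi)\quad\text{for all }\pi\in\Pi, \tag{7}$$
$$\sum_t\big(\bar v_t-v(\sigma_0)\big)[f_t]\ge G-3\eta y . \tag{8}$$

*Proof.* Let $\xi_t=CKD/y$ in comparison rounds and $\xi_t=0$ otherwise. Let $X_t(\pi)$ be the increment of $S(\pi)$. By (3), $y\ge Q$. Hence
$$|X_t(\pi)|\le Y(\pi)|\xi_t|,\qquad \theta_\pi|X_t(\pi)|\le Cy|\xi_t|,\qquad |\xi_t|\le b:=\frac{2CK^2}{Q}=\frac{2\tau}{c_0L}.$$

*Slack cannot fall much.* In one round, $G-S(\pi)$ changes by at most $(C+1)\tau Y(\pi)\le Y(\pi)$. Also $S(\sigma_0)=0$ throughout. The stopping rule therefore gives
$$G-S(\pi)\le(\kappa+1)Y(\pi),\qquad 0\le G\le(\kappa+1)y . \tag{9}$$
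If $\theta_\pi=1$, then $S(\pi)\le G$. Otherwise $S(\pi)\le G/\theta_\pi\le\eta Y(\pi)$. In both cases $Y^+(\pi)\ge(1-\eta)Y(\pi)$.

*Bias.* Since $n\le m$ and $y\le Y(\pi)$, conditions (3) and (6) imply
$$n\,s(\pi,\sigma_0)=O\big(L\,yY(\pi)/Q^2\big),\qquad n\|d_\pi-\hat d_\pi\|_\infty=O\big(LY(\pi)/Q\big).$$
Let $\mathbb E_t$ condition on the past and on $f_t$. The context $z_t$ is independent of both, so Lemma 4.2 gives
$$\mathbb E_tX_t(\pi)=Y(\pi)\sum_k c_k(\pi)\frac{d_{\sigma_k}[f_t]}{Y(\sigma_k)} .$$
With $\hat d$ in place of $d$, the right side equals $\hat d_\pi[f_t]$. Thus
$$\sum_t\big|\mathbb E_tX_t(\pi)-d_\pi[f_t]\big|\le n(K+1)Y(\pi)\max_{\pi'}\frac{\|d_{\pi'}-\hat d_{\pi'}\|_\infty}{Y(\pi')}=O(bL)\,Y(\pi).$$
The same per-round bound, weighted by $w_t(\pi)\theta_\pi$ and summed over $\pi$ and $t$, gives $O(bL)\,Cy$.

*Variance.* Lemma 4.2 also gives
$$\mathbb E_t\xi_t^2\le\sum_k\lambda_k\frac{C^2K^2}{y^2}\,4K^2s(\sigma_k,\sigma_0)=4CK^3\sum_k\frac{s(\sigma_k,\sigma_0)}{yY(\sigma_k)}=O(b^2L/n).$$
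Apply Freedman's inequality, with $x$ a constant multiple of $L$, to the centered sums of the following variables:

- $X_t(\pi)/Y(\pi)$, for each $\pi$;
- $\sum_\pi w_t(\pi)\theta_\pi X_t(\pi)/(Cy)$;
- $\xi_t^2$.

The first two kinds deviate by $O(bL)$, and $\sum_t\xi_t^2=O(b^2L)$. For large $c_0$, with probability at least $1-T^{-2}$ we obtain (7), together with $\sum_t\xi_t^2\le\tau^2$ and
$$\Big|\sum_t\sum_\pi w_t(\pi)\theta_\pi\big(X_t(\pi)-d_\pi[f_t]\big)\Big|\le\tau Cy .$$

*The leader's gain.* Apply the exponential weights bound to $\gamma_t(\pi)=\theta_\pi X_t(\pi)/(Cy)$. Together with the last display, it yields
$$H:=\sum_t\sum_\pi w_t(\pi)\theta_\pi d_\pi[f_t]\ge G-(L+2)\tau Cy\ge G-\eta y .$$
Let $\lambda=\sum_k\lambda_k\le1/C$. The left side of (8) equals
$$(1-\lambda)H+\frac12\sum_k\lambda_k\sum_t d_{\sigma_k}[f_t].$$
By (9), $\lambda G\le\eta y$, so the first term is at least $G-2\eta y$. By (7) and (9), $\sum_td_{\sigma_k}[f_t]\ge-(\kappa+2)Y(\sigma_k)$. So the second term is at least $-(\kappa+2)y/(2C)\ge-\eta y$. ∎

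### B.3 Combining the phases

**Proof of Proposition 4.5.** We may assume $LQ\le T$, since otherwise the bound is trivial. There are at most $T$ epochs and $T$ phases in total. So (6), (7) and (8) hold throughout with probability at least $1-2/T$. Assume this, and fix an epoch.

Let $\iota_j$ be the constant added in phase $j$, and let $I_j=\iota_1+\dots+\iota_j$. Let $Y_j$ be the slack during phase $j$ and $Y_j^+$ the slack after it. Steps 1 and 2 concern phases $j\le9L$. Step 3 shows that there are no others.

*Step 1: the allowance covers the regret.* By Lemma B.1, for $i\le j$ we have $Y_i\le2Y_j$ and $Y_i\le2Y_j^+$. Therefore
$$\eta\sum_{i\le j}Y_i\le Y_j^+/10 . \tag{10}$$
By (7) and (8), the leader's gain over $\pi$ in phase $i$ is at least $Y_i^+(\pi)-Y_i(\pi)-4\eta Y_i(\pi)$. Summing over phases $1,\dots,j$ and using (10),
$$I_j+\sum_t\big(\bar v_t-v(\pi)\big)[f_t]\ge Y_j^+(\pi)/2>0\quad\text{for all }\pi\in\Pi. \tag{11}$$
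The class $\Pi$ contains an optimal policy for these rounds. So the regret on them is at most $I_j$.

*Step 2: slack bounds suboptimality.* Suppose the first $j$ phases contain $n$ rounds, with type frequencies $p$. The added constants and the terms $G$ cancel in differences of slacks. Hence (7) and (10) give
$$n\,g(\pi,p)\le Y_j^+(\pi)-Y_j^+(\pi^p)+\tfrac1{10}\big(Y_j^+(\pi)+Y_j^+(\pi^p)\big)\le2Y_j^+(\pi). \tag{12}$$

*Step 3: there are fewer than $9L$ phases.* Suppose phase $9L$ exists. Adding $Q\sqrt{2T}$ always ensures (3), so each $\iota_j\le Q\sqrt{2T}$. By (11),
$$1\le Y_j\le2(I_j+T)\le T^3\qquad\text{for }j\le9L.$$

Let $\mathcal F$ be the space of functions on $\Pi$ that are affine in $\hat v(\pi)$. Its dimension $d$ is at most $K+1$. The number $c_k(\pi)Y(\pi)/Y(\sigma_k)$ is the $k$-th coordinate of $\hat d_\pi$ in the basis $(\hat d_{\sigma_k})_k$. So every $S$, and hence every $Y_j$, lies in $\mathcal F$.

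Let $\bar Y_j=\max_{i\le j}Y_i\le2Y_j$. Fix coordinates on $\mathcal F$ and set
$$\Lambda_j=\max\big\{|\det(h_1,\dots,h_d)|:h_i\in\mathcal F,\ |h_i|\le\bar Y_j\text{ pointwise}\big\}.$$
This sequence is positive and nondecreasing, and $\Lambda_j\le T^{3d}\Lambda_1$.

Suppose phase $j<9L$ ends because the threshold $\kappa$ is reached. Then $Y_{j+1}(\pi)\ge\kappa Y_j(\pi)\ge2d\,\bar Y_j(\pi)$ for some $\pi$. Expand $Y_{j+1}$ in a basis attaining $\Lambda_j$. Evaluating at $\pi$ shows that some coefficient has absolute value at least $2$. Replacing that basis element by $Y_{j+1}$ gives $\Lambda_{j+1}\ge2\Lambda_j$.

So at most $3d\log_2T\le6L$ of these phases end at the threshold. Each of the others uses all its $n$ rounds, which doubles the elapsed time unless it is the first phase. There are at most $1+\log_2T\le L$ of them. Thus $9L-1\le7L$, a contradiction.

*Step 4: each added constant is small.* We have $\iota_1\le\sqrt2\,Q$. At the start of phase $j+1$, the elapsed rounds of the epoch form a $V$-stable interval of length $n$. Use (6), the triangle inequality through $\pi^p$, inequality (12), and $Y_j^+(\sigma_0)\le Y_j^+(\pi)$. These give
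$$n\,\hat s(\pi,\sigma_0)+1=O\big(L+V^2+V\,Y_j^+(\pi)\big).$$
After adding $\iota$, the left side of (3) is at least $\iota\,(Y_j^+(\pi)+\iota)$. Hence $\iota_{j+1}=O(Q^2LV)$.

By Steps 1, 3 and 4, the regret of the epoch is $O(L^2Q^2V)$. Total regret is at most one plus the sum over the $O(\log T)$ epochs. ∎

**Proof of Theorem 4.1.** Fix $\epsilon\in(0,1]$ and let $\rho=1/\epsilon+T\psi(\epsilon)$. By Lemma 4.3, for $t\le T$, $p\in\Delta$ and $\pi\in\Pi$,
$$t\,s(\pi,\pi^p)=O(K\rho)\big(t\,g(\pi,p)+\rho\log T\big).$$
So every interval is $V$-stable with $V=O(K\rho\log T)$. Also $\mathbb E\,\mathbf u(z_t,x_t)[f_t]=\mathbb E\,\bar v_t[f_t]$, and the failure event of Proposition 4.5 contributes at most $2$. Since $L$ and $Q$ are polynomial in $K\log T$, the theorem follows. ∎

## C Appendix for Section 5: Smoothed games and the price of bandit feedback

**Proof of Theorem 5.1.** Constants here may depend on $K,A,A_f$. We suppress the context. The *constraint vectors* are the unit vectors of $\mathbb R^A$ and the differences $u_i(\cdot,b)-u_i(\cdot,b')$. A *vertex* is a mixed strategy orthogonal to $A-1$ linearly independent constraint vectors. There are $O(1)$ vertices, and the greedy utility vector is always attained at one.

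*Step 1: each vertex contributes one utility vector.* Fix a set $B$ of leader actions and responses $b_1,\dots,b_K$. Restrict to $B$ the vectors $u_i(\cdot,b)-u_i(\cdot,b_i)$ with $b\ne b_i$. Outside a null set of follower payoffs, for all such choices, any $|B|$ or fewer of these vectors are linearly independent.

Let $x$ have support $B$, and let each $b_i$ be any best response to $x$. The restricted vectors orthogonal to $x$ must number fewer than $|B|$, so they are independent. Some direction supported on $B$ therefore has negative inner product with all of them. Moving $x$ slightly in that direction and renormalizing makes each $b_i$ the unique best response.

So at $x$ the leader can obtain her favorite best response from all types at once. By our tie-breaking rule, a greedy policy that uses $x$ has the resulting utility vector.

*Step 2: reduction to near-ties.* Let $\|p-q\|_1\le\epsilon$. In any context, $\pi^p$ loses at most $\epsilon$ at $q$. By Step 1, it loses nothing unless two distinct vertices have values at $p$ within $\epsilon$ of each other. Thus $g(\pi^p,q)$ is at most $\epsilon$ times the probability of such a near-tie.

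Fix the follower payoffs, vertices $x\ne x'$, and a response of each type to each vertex. Let $r,r'$ be the resulting distributions of follower actions under $p$. The difference in value is linear in the leader's payoffs, with coefficients $x[a]r[b]-x'[a]r'[b]$. Summing these over $b$ gives $x[a]-x'[a]$, so some coefficient has size $\Omega(\|x-x'\|_1)$. The leader payoffs that cause a near-tie therefore have Lebesgue measure
$$O\big(\min\{1,\epsilon/\|x-x'\|_1\}\big).$$
A union bound over vertices and responses proves (b).

*Step 3: vertices are rarely close.* Let $h_1,\dots,h_{A-1}$ define $x$. Since $x'\ne x$, some constraint vector $h$ defining $x'$ has $0<|\langle h,x\rangle|\le\|x-x'\|_1$. The vector $h-\langle h,x\rangle\mathbf 1$ is orthogonal to $x$, so it lies in the span of the $h_j$. Hence
$$F:=\det(h_1,\dots,h_{A-1},h)=\langle h,x\rangle\det(h_1,\dots,h_{A-1},\mathbf 1),$$
and $0<|F|\le A!\,\|x-x'\|_1$.

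As a function of the follower payoffs, $F$ is one of $O(1)$ nonzero polynomials. Each payoff $u_i(a,b)$ occurs only in coordinate $a$ of the constraint vectors, so $F$ is affine in each variable.

If $F$ is nonconstant, write $F=wF_1+F_0$ for a variable $w$, with $F_1\not\equiv0$. Since $F_1$ is bounded, direct integration gives
$$\int_0^1\min\{1,\epsilon/|F|\}\,dw=O(\log(e/\epsilon))\cdot\min\{1,\epsilon/|F_1|\}.$$
By induction on the number of variables, the integral of $\min\{1,\epsilon/|F|\}$ over the cube is $O(\epsilon\log^{O(1)}(e/\epsilon))$. Summing over the polynomials and using Step 2, near-ties have Lebesgue measure of this order. Their probability is at most $M$ times as large, which proves (a).

The regret bound is Theorem 4.1 with $\epsilon=T^{-1/3}$. ∎

**Proof of Theorem 5.2.** Constants here may depend on $K,M,\mu$. Let $\epsilon=(\mu/8)T^{-1/(3-2\gamma)}$. Fix $p$ with all coordinates at least $\mu/2$, and fix a type $i$. Set
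$$p^\pm=p\pm\epsilon(e_i-p),\qquad \Gamma=\phi(p^+)+\phi(p^-)-2\phi(p).$$
Every policy satisfies $g(\pi,p^+)+g(\pi,p^-)=\Gamma+2g(\pi,p)\ge\Gamma$.

All coordinates of $p^\pm$ are at least $\mu/4$, so $\mathrm{KL}(p^+\|p^-)\le32\epsilon^2/\mu$. Lemma A.1 with $n=\lfloor\mu/(64\epsilon^2)\rfloor\ge1$ gives $n\Gamma/2\le2Mn^\gamma$. Thus $\Gamma=O(\epsilon^{2-2\gamma})$.

Now repeat the argument for (4), once with $p^+$ on the contexts where $h_i>0$ and once with $p^-$ on those where $h_i<0$. Adding the results gives
$$\epsilon\,\mathbb E|h_i|\le g(\pi^p,p^+)+g(\pi^p,p^-)+3g(\pi,p)=\Gamma+3g(\pi,p).$$
Sum over $i$. It follows that any interval with frequencies $p$ is $V$-stable for
$$V=O(1/\epsilon+T\epsilon^{2-2\gamma})=O(T^{1/(3-2\gamma)}).$$

By the Chernoff bound for adapted indicators, with probability at least $1-1/T$ every interval of length at least $8\ln(KT^3)/\mu$ has all frequencies at least $\mu/2$. Shorter intervals are $O(\sqrt{\log T})$-stable, because $s\le1$. Proposition 4.5 now gives the upper bound.

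For tightness, take the game of Theorem 3.1 with $\alpha=1-2\gamma$. With full feedback and i.i.d. types from $p$, playing greedily on the empirical frequencies has pseudo-regret at most
$$1+\sum_{t<n}\mathbb E\,\psi(\|p_t-p\|_1)=O\Big(\sum_{t\le n}t^{-(1+\alpha)/2}\Big)=O(n^\gamma).$$
Its bandit regret is $\Omega(T^{1/(2+\alpha)})=\Omega(T^{1/(3-2\gamma)})$, already with $\mu=1/4$. ∎
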